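# The exact number of aggregated half-spaces needed by shrinking projection extragradient methods for non-monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Shrinking projection extragradient methods solve non-monotone equilibrium problems whose dual has a solution, but each iteration adds a half-space to their subproblem. Strodiot, Vuong and Nguyen suggested aggregating these constraints, possibly into two. We determine how far aggregation can go for deterministic rules that may use the whole history of the run but cannot recover a discarded constraint. For their first algorithm in $\mathbb R^n$, $n\ge2$, the least number of half-spaces that must be carried between iterations to guarantee convergence of the iterates is exactly $n$. An explicit rule with $n$ half-spaces, whose weights are computed from past iterates, converges under the original continuity, convexity and dual solvability assumptions. Every rule with $n-1$ half-spaces fails on some $C^\infty$ variational inequality. For their second, anchored algorithm, no finite number is enough, already in the plane. In infinite dimension, no finite number guarantees even weak convergence of either algorithm.

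**Keywords** Non-monotone equilibrium problems · Shrinking projection methods · Constraint aggregation · Minty solutions · Lower bounds

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ and a function $f:\mathcal H\times\mathcal H\to\mathbb R$. The equilibrium problem $EP(f,C)$ of [3] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C,\tag{1.1}$$
and its dual, or Minty, problem asks for $x^*\in C$ with
$$f(y,x^*)\le0\quad\forall y\in C.\tag{1.2}$$
We write $S_E$ and $S_D$ for the two solution sets. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality with operator $F$.

When $S_D\neq\emptyset$, an extragradient step with linesearch produces a *cut*: a half-space that contains $S_D$ and excludes the current iterate. If only the newest cut is used, as in the method of Solodov and Svaiter [13], the limit points are solutions, but the convergence proof for the whole sequence requires an assumption such as pseudo-monotonicity. Ye and He [16] removed that assumption by projecting onto the intersection of all cuts.

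Strodiot, Vuong and Nguyen [14] extended this approach to equilibrium problems in Hilbert spaces. Their Algorithm 1 converges weakly. Their Algorithm 2 adds an anchoring step of Haugazeau type (see [1]) and converges strongly. The related methods of [4, 5] also keep every cut. Ye [15] projects onto a single half-space, but selects it among all the earlier ones, so none can be discarded.

The conclusion of [14] proposes to control the growing subproblems by aggregating the constraints, possibly into two, as in bundle methods ([7], [11, Sect. 7.4.4]). Our aim is to find out how far this can be done. We allow any deterministic rule that replaces the current constraint set by at most $m$ half-spaces containing it. Under the assumptions of [14], recalled in Sect. 2, we prove the following.

1. In $\mathbb R^n$, $n\ge2$, some rule makes the iterates of Algorithm 1 converge on every problem if and only if $m\ge n$.
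2. If $\dim\mathcal H\ge2$, no rule with finite $m$ makes the iterates of Algorithm 2 converge on every problem, even weakly. The same holds for Algorithm 1 if $\dim\mathcal H=\infty$.

We know of no published bound of either kind for this question. The memory lower bounds in [2, 10] concern bits and oracle calls for convex problems. The topological obstruction in [12] covers finite-memory methods, but it concerns continuous dynamics that make the whole solution set a uniform attractor. Our rules need not be continuous, and we only ask each run to converge.

The most delicate part is the sufficiency of $n$ half-spaces. They will control only $n-1$ linear forms, so we must prevent the uncontrolled direction from drifting. For this we borrow three standard tools from rough path theory [6, 9]: parametrization by $p$-variation, Chen's identity and dyadic chaining. We combine them with a version, for nonsymmetric matrices, of a telescoping estimate familiar from recursive least squares (compare [8]).

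Section 2 contains the assumptions and this matrix estimate. Aggregation rules are defined in Sect. 3. The rule with $n$ half-spaces is studied in Sect. 4, and the lower bounds are proved in Sect. 5.

## 2 Preliminaries

The projection onto a nonempty closed convex set $S$ satisfies
$$\langle x-P_Sx,\,y-P_Sx\rangle\le0\quad\forall y\in S.\tag{2.1}$$
As in [14], we assume throughout that $S_D\ne\emptyset$ and that

- $(U_1)$ $f(x,x)=0$ for all $x\in\mathcal H$;
- $(U_2)$ $f(x,\cdot)$ is convex and continuous for all $x\in\mathcal H$;
- $(U_3)$ $f(x_j,y_j)\to f(x,y)$ whenever $x_j\rightharpoonup x$ and $y_j\rightharpoonup y$.

Given $x^k\in C$, let
$$y^k=\arg\min_{y\in C}\{f(x^k,y)+\tfrac12\|y-x^k\|^2\}.\tag{2.2}$$
If $y^k=x^k$, then $x^k\in S_E$. Otherwise each of the four linesearches of [14, Sect. 5] returns a point $z^k=x^k+\alpha_k(y^k-x^k)$ with $\alpha_k\in(0,1]$, a number $\varepsilon_k\ge0$, and an $\varepsilon_k$-subgradient $g^k$ of $f(z^k,\cdot)$ at $z^k$. The cut is
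$$H_k=\{y:\langle g^k,y-z^k\rangle\le\varepsilon_k\}.\tag{2.3}$$
We fix any one of these linesearches, with its free choices made deterministically. For a variational inequality, $y^k=P_C(x^k-F(x^k))$ and $g^k=F(z^k)$, and $F$ is evaluated only on the segment $[x^k,y^k]$.

**Proposition 2.1** ([14]) *Each cut satisfies $S_D\subset H_k$ and $x^k\notin H_k$. If $\{x^k\}\subset C$ is bounded and $\operatorname{dist}(x^k,H_k)\to0$, then every weak limit point of $\{x^k\}$ lies in $S_E$.*

The first assertion is (4.1) and Remark 4.1 of [14]. The second is established by the proofs of Proposition 4.2, Proposition 5.5 and Theorem 4.1 there, which do not use the nesting of the constraint sets.

The next estimate is the key to Sect. 4. Matrix norms are operator norms.

**Proposition 2.2** *Let $G_1,\dots,G_p$ be real $2\times d$ matrices with $\|G_i\|\le1$, and let*
$$A_0=\mathrm{Id},\qquad A_i=A_{i-1}+G_i^T\Theta_iG_i,\qquad \Theta_i=\begin{pmatrix}1&\kappa_i\\-\kappa_i&1\end{pmatrix},\quad|\kappa_i|\le12.$$
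*Then the $A_i$ are invertible, and the numbers $\gamma_i=\|G_iA_i^{-T}\|+\|G_iA_{i-1}^{-1}\|$ satisfy $\sum_i\gamma_i^2\le K_d$, where $K_d$ depends only on $d$.*

*Proof* Split $A_i=S_i+R_i$ into its symmetric and skew parts. Since $S_i\succeq\mathrm{Id}$, the matrix $A_i$ is invertible and $\|A_i^{-1}\|\le1$. For $\lambda\in\mathbb C$ put $A_i(\lambda)=S_i+\lambda R_i$.

First let $\lambda$ be purely imaginary with $|\lambda|\le1/24$. Then $Z_i=A_i(\lambda)$ is Hermitian, and $W=Z_i-Z_{i-1}$ satisfies $\frac12G_i^TG_i\preceq W\preceq\frac32G_i^TG_i$. Hence $\mathrm{Id}\preceq Z_i\preceq\frac32S_i$ and
$$Z_{i-1}^{-1}-Z_i^{-1}=Z_i^{-1}WZ_i^{-1}+Z_i^{-1}WZ_{i-1}^{-1}WZ_i^{-1}\succeq\tfrac12Z_i^{-1}G_i^TG_iZ_i^{-1}.$$
Taking traces and summing gives
$$\sum_i\|G_iA_i(\lambda)^{-1}\|^2\le2d.\tag{2.4}$$

Now fix $d$ distinct such values $\lambda_1,\dots,\lambda_d$. The adjugate of $A_i(\lambda)$ is a polynomial in $\lambda$ of degree at most $d-1$. Lagrange interpolation therefore gives constants $c_j^\pm$, depending only on the $\lambda_j$, with
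$$A_i(\pm1)^{-1}=\sum_{j=1}^dc_j^\pm\,\frac{\det A_i(\lambda_j)}{\det A_i(\pm1)}\,A_i(\lambda_j)^{-1}.$$
We have $\det A_i(\pm1)\ge\det S_i$, because $S_i^{-1/2}R_iS_i^{-1/2}$ is real and skew. So the quotients lie in $(0,(3/2)^d]$. Since $A_i(1)=A_i$ and $A_i(-1)=A_i^T$, (2.4) bounds both $\sum\|G_iA_i^{-1}\|^2$ and $\sum\|G_iA_i^{-T}\|^2$.

Finally, the identity $A_{i-1}^{-1}=A_i^{-1}+A_{i-1}^{-1}G_i^T\Theta_iG_iA_i^{-1}$ yields $\|G_iA_{i-1}^{-1}\|\le14\|G_iA_i^{-1}\|$. $\square$

## 3 A general algorithm with aggregation

In the following scheme, $M_k$ holds the constraints inherited from earlier iterations.

**Algorithm 1**

- Step 0. Choose $x^0\in C$. Put $M_0=\mathcal H$ and $k=0$.
- Step 1. Compute $y^k$ by (2.2). Stop if $y^k=x^k$.
- Step 2. Compute the cut $H_k$ in (2.3).
- Step 3. Put $C_k=C\cap M_k\cap H_k$ and $u^k=P_{C_k}x^k$.
- Step 4. Put $x^{k+1}=u^k$.
- Step 5. Choose a finite intersection $M_{k+1}$ of closed half-spaces with $C_k\subset M_{k+1}$. Increase $k$ and return to Step 1.

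**Algorithm 2** differs only in Step 4, which becomes $x^{k+1}=P_{C\cap B_k\cap D_k}x^0$, where
$$B_k=\{y:\|y-u^k\|\le\|y-x^k\|\},\qquad D_k=\{y:\langle y-x^k,x^0-x^k\rangle\le0\}.$$
The choice $M_{k+1}=M_k\cap H_k$ gives the two algorithms of [14].

**Definition 3.1** A *rule of size $m$* performs Step 5 with at most $m$ half-spaces. It chooses them as an arbitrary deterministic function of $C$ and of the quantities computed in iterations $0,\dots,k$. The rule is *convergent* if the algorithm stops or its iterates converge weakly, for all $C$, $f$ and $x^0$ satisfying our assumptions.

This covers dropping constraints and forming nonnegative combinations of the current ones, with Lagrange multipliers or any other weights. Step 3 then involves $C$ and at most $m+1$ linear inequalities. For variational inequalities, two operators that agree on the segments $[x^l,y^l]$, $l<k$, produce the same $x^k$ and $M_k$.

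**Proposition 3.1** *For every rule, both algorithms are well defined and $S_D\subset C_k$. An infinite sequence of iterates is bounded, and its weak limit points lie in $S_E$. Moreover:*

1. *In Algorithm 1, $x^k\in C\cap M_k$, and $\|x^k-x^*\|$ is nonincreasing for each $x^*\in S_D$.*
2. *In Algorithm 2, $C_k\cap D_k\subset D_{k+1}$, the sequence $\|x^k-x^0\|$ is nondecreasing, and*
$$\|p-x^k\|^2\le\|p-x^0\|^2-\|x^k-x^0\|^2\quad\forall p\in D_k.\tag{3.1}$$

*Proof* The inclusion $S_D\subset C_k$ follows by induction. In Algorithm 1, $x^{k+1}\in C_k\subset C\cap M_{k+1}$, and (2.1) gives
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|u^k-x^k\|^2.$$

In Algorithm 2, (2.1) gives $C_k\subset B_k$ and $C\cap B_k\cap D_k\subset D_{k+1}$, so $S_D\subset D_k$ by induction. Inequality (3.1) restates the definition of $D_k$. Applied to $p\in S_D$ and to $p=x^{k+1}$, it shows that $\|x^k-x^0\|$ is bounded and nondecreasing, and that $x^{k+1}-x^k\to0$. Since $x^{k+1}\in B_k$, we also have $\|u^k-x^k\|\le2\|x^{k+1}-x^k\|$.

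In both cases $\operatorname{dist}(x^k,H_k)\le\|u^k-x^k\|\to0$, and Proposition 2.1 applies. $\square$

## 4 A convergent rule with $n$ half-spaces

In this section we consider Algorithm 1 in $\mathcal H=\mathbb R^n$, $n\ge2$.

Join consecutive iterates by segments. For an arc $\Gamma$ of this polygonal line, let $v(\Gamma)$ be the supremum of $\sum_i\|p_{i+1}-p_i\|^4$ over finite sequences of points taken in order along $\Gamma$. Under concatenation, $v$ is superadditive and $v^{1/4}$ is subadditive. Also, $v^{1/4}$ is at most the length. Since $x^{k+1}\ne x^k$, it follows that $v$ increases continuously and strictly when an arc is extended.

Starting from $x^0$, divide the line into consecutive arcs $\Gamma_0,\Gamma_1,\dots$ with $v(\Gamma_j)=1$, except that a last arc may remain incomplete. Give a point of $\Gamma_j$ the time $j+v(\Gamma)$, where $\Gamma$ is the part of $\Gamma_j$ preceding it. This defines a continuous parametrization $x(t)$, with $x(t_k)=x^k$, that depends only on the past. By superadditivity,
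$$\|x(t)-x(s)\|\le|t-s|^{1/4}\quad\text{if }s,t\in[j,j+1].\tag{4.1}$$
Put $w_l=2^{l/8}$, $[t]_l=2^{-l}\lfloor2^lt\rfloor$ and
$$\xi(t)=\sum_{l\ge1}w_l\big(x(t)-x([t]_l)\big).$$
By (4.1), $\|\xi(t)\|\le\sum_{l\ge1}2^{-l/8}<12$.

Fix a unit vector $e$ and let $E=e^\perp$. Let $b_1,\dots,b_n\in E$ be unit vectors forming a regular simplex centered at $0$. Define affine functions of $y$ by the line integrals
$$a_i(t,y)=\int_0^t\big(12-\langle b_i,\xi(s)\rangle\big)\,\langle y-x(s),dx(s)\rangle .$$
Our rule is
$$M_k=\{y:a_i(t_k,y)\ge0,\ i=1,\dots,n\}.\tag{4.2}$$

For the analysis, translate the problem so that $0\in S_D$. The letter $K$ denotes constants, changing from line to line, that depend only on $n$ and $\|x^0\|$. Put
$$N(t)=\int_0^t\xi(s)\,dx(s)^T.$$

**Proposition 4.1** *Formula (4.2) defines a rule of size $n$. The function $\|x(t)\|$ is nonincreasing, and $\|P_EN(t)x(t)\|\le K$ for all $t$.*

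*Proof* Let $y\in C_k$ and $s\in[t_k,t_{k+1}]$. By (2.1),
$$\langle y-x(s),x^{k+1}-x^k\rangle\ge\langle y-x^{k+1},x^{k+1}-x^k\rangle\ge0.$$
Thus $a_i(\cdot,y)$ is nondecreasing on $[t_k,t_{k+1}]$. As $C_k\subset M_k$, we get $C_k\subset M_{k+1}$. Taking $y=0$ shows that $a_i(t,0)\ge0$ and that $\|x(t)\|$ is nonincreasing.

For $t\in[t_k,t_{k+1}]$, convexity gives $x(t)\in M_k$. The part of the integral $a_i(t,x(t))$ over $[t_k,t]$ is nonnegative, so $a_i(t,x(t))\ge0$ as well.

Let $\Xi(y)=\int_0^t\xi\,\langle y-x,dx\rangle$. For both $y=0$ and $y=x(t)$ we have obtained
$$\langle b_i,\Xi(y)\rangle\le12\int_0^t\langle y-x,dx\rangle\le6\|y-x^0\|^2\quad(i=1,\dots,n).$$
Since $\|z\|\le(n-1)\max_i\langle b_i,z\rangle$ for $z\in E$, both vectors $P_E\Xi(y)$ have norm at most $K$. Their difference is $P_EN(t)x(t)$. $\square$

Assume from now on that the run is infinite, and let $[0,T)$ be its time interval. We will show that $T\le K$. Fix a positive integer $q<T$, and let $\Lambda<\infty$ be the length of the line up to time $q$. Fix an integer $L\ge1$ with
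$$\Lambda\,2^{-L/8}\le1.\tag{4.3}$$

A dyadic interval $I=[j2^{-l},(j+1)2^{-l}]$ has *level* $l(I)=l\ge0$ and weight $w_I=w_l$. Its left and right halves are $I'$ and $I''$. We write $U_I$ for the increment of $x$ on $I$, $o_I$ for the diameter of $x(I)$, and $\rho_I$ for the decrease of $\|x\|^2$ on $I$. Then $\|U_I\|\le o_I\le2^{-l/4}$.

Let $\mathcal D$ be the set of dyadic intervals in $[0,q]$ of level less than $L$. For $I\in\mathcal D$ of level $l$, put
$$G_I=\sqrt{\frac{w_{l+1}}2}\begin{pmatrix}U_{I'}^T\\U_{I''}^T\end{pmatrix},\qquad\Theta_I=\begin{pmatrix}1&\kappa\\-\kappa&1\end{pmatrix},\qquad\kappa=\frac{w_1+\dots+w_l}{w_{l+1}}\in[0,12].$$
Note that $\|G_I\|^2\le2^{-3(l+1)/8}$.

**Proposition 4.2** *For every $t\in[0,q]$,*
$$\Big\|N(t)-\sum_{I\in\mathcal D,\ I\subset[0,t]}G_I^T\Theta_IG_I\Big\|\le K.$$

*Proof* For any interval $J=[r,s]$ with increment $U_J$, let $X_J=\int_r^s(x-x(r))\,dx^T$. Its norm is at most the diameter of the arc times its length. Its symmetric part is $\frac12U_JU_J^T$. If $J$ is split into consecutive intervals $J_1,J_2$, its skew part $Y_J$ satisfies Chen's identity
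$$Y_J=Y_{J_1}+Y_{J_2}+\tfrac12U_{J_1}\wedge U_{J_2},\qquad u\wedge u'=uu'^T-u'u^T.\tag{4.4}$$
By the definition of $\xi$, we have $N(t)=\sum_{l\ge1}w_lN_l$, where
$$N_l=\sum_{l(I)=l,\ I\subset[0,t]}X_I+X_{[[t]_l,t]}.$$
Since $\|N_l\|\le2^{-l/4}\Lambda$, the levels $l>L$ contribute at most $K$, by (4.3).

Let $l\le L$. The symmetric part of $N_l$ is within $2^{-l/2}$ of
$$\tfrac12\sum_{l(I)=l-1,\ I\subset[0,t]}\big(U_{I'}U_{I'}^T+U_{I''}U_{I''}^T\big),\tag{4.5}$$
because only the last incomplete interval and at most one complete interval are omitted.

For the skew part, split $[[t]_l,t]$ into at most one dyadic interval of each level $l+1,\dots,L$, followed by $[[t]_L,t]$. The cross terms that (4.4) produces between these pieces have total norm at most $K2^{-l/2}$. Then bisect every complete interval down to level $L$, using (4.4) again. The remaining terms $Y_J$ have total norm at most $2^{-L/4}\Lambda$. Hence the skew part of $N_l$ is within $K2^{-l/2}+2^{-L/4}\Lambda$ of
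$$\tfrac12\sum_{I\in\mathcal D,\ l(I)\ge l,\ I\subset[0,t]}U_{I'}\wedge U_{I''}.\tag{4.6}$$

Multiplying (4.5) and (4.6) by $w_l$ and summing over $1\le l\le L$ gives the sum in the statement. By (4.3), the errors add up to at most $K$. $\square$

Enumerate $\mathcal D$ as $I_1,\dots,I_p$ in order of nondecreasing right endpoints $\tau_i$, with shorter intervals first in case of ties. The members of $\mathcal D$ contained in $I_j$ then form a block $I_{j_0+1},\dots,I_j$. Write $G_i,\Theta_i$ for the matrices of $I_i$, and define
$$Q_i=P_E\Big(\mathrm{Id}+\sum_{j\le i}G_j^T\Theta_jG_j\Big),\qquad A_i=Q_i|_E:E\to E.$$
Proposition 2.2 applies to the restrictions $G_i|_E$. With its notation, $\sum\gamma_i^2\le K$.

Call an index $i\in\{0,\dots,p\}$ *compatible* with $t\in[0,q]$ if $\tau_j\le t$ for $j\le i$ and $\tau_j\ge t$ for $j>i$. In that case the sum defining $Q_i$ differs from the sum in Proposition 4.2 only by intervals ending at $t$, at most one per level. Propositions 4.1 and 4.2 therefore give
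$$\|Q_ix(t)\|\le K\quad\text{whenever $i$ is compatible with $t$.}\tag{4.7}$$

The kernel of $Q_i$ is spanned by $c_i=e-A_i^{-1}Q_ie$. This is the direction that (4.7) leaves uncontrolled. With $h(t)=\langle x(t),e\rangle$, the vector $x(t)-h(t)c_i$ lies in $E$, so
$$x(t)=h(t)c_i+A_i^{-1}Q_ix(t).\tag{4.8}$$
We now bound the drift of $c_i$ in terms of
$$V=\sum_{I\in\mathcal D}w_Io_I^4.$$

**Proposition 4.3** *The numbers $\eta_i=|h(\tau_i)|\,\|c_i-c_{i-1}\|+\|A_i^{-1}-A_{i-1}^{-1}\|$ satisfy $\sum_i\eta_i\le K(1+\sqrt V)$.*

*Proof* On level $l$, each $\rho_I$ is at most $2\|x^0\|2^{-l/4}$, and their sum is at most $\|x^0\|^2$. Hence
$$\sum_{I\in\mathcal D}w_I\rho_I^2\le K.\tag{4.9}$$
For $r,s,t\in I$,
$$2\langle x(s)-x(r),x(t)\rangle=\|x(s)\|^2-\|x(r)\|^2+\|x(r)-x(t)\|^2-\|x(s)-x(t)\|^2,$$
which has modulus at most $\rho_I+o_I^2$. Thus $\sum_i\|G_ix(\tau_i)\|^2\le K(1+V)$.

From $c_i-c_{i-1}\in E$ and $Q_ic_i=Q_{i-1}c_{i-1}=0$ we get
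$$c_i-c_{i-1}=-A_i^{-1}P_EG_i^T\Theta_iG_ic_{i-1}.$$
Similarly,
$$A_i^{-1}-A_{i-1}^{-1}=-A_i^{-1}P_EG_i^T\Theta_iG_iA_{i-1}^{-1}.$$
Here $\|A_i^{-1}P_EG_i^T\|\le\gamma_i$. The index $i-1$ is compatible with $\tau_i$, so (4.7) and (4.8) give
$$|h(\tau_i)|\,\|G_ic_{i-1}\|\le\|G_ix(\tau_i)\|+K\gamma_i.$$
Therefore $\eta_i\le K\gamma_i(\gamma_i+\|G_ix(\tau_i)\|)$, and the Cauchy–Schwarz inequality completes the proof. $\square$

We will use the following chaining fact. A subinterval of a dyadic interval of level $l<L$ splits into dyadic intervals of levels $l+1,\dots,L$, at most two per level, and at most two further pieces, each contained in an interval of level $L$.

**Proposition 4.4** *We have $V\le K$.*

*Proof* Fix $I=I_j\in\mathcal D$, of level $l$, with block $I_{j_0+1},\dots,I_j$. Put $\sigma_I=\sum_{i=j_0+1}^j\eta_i$.

Let $r$ minimize $|h|$ on $I$. Choose $t\in I$ so that $U=x(t)-x(r)$ has norm at least $o_I/2$. Either $h(r)=0$ or $h$ has constant sign on $I$, so $h(r)=\theta h(t)$ for some $\theta\in[0,1]$. Choose $i,i'\in[j_0,j]$ compatible with $r$ and $t$, respectively. By (4.8),
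$$\theta x(t)-x(r)=h(r)(c_{i'}-c_i)+\theta A_{i'}^{-1}Q_{i'}x(t)-A_i^{-1}Q_ix(r).$$
By the choice of $r$, the first term has norm at most $\sigma_I$. Both inverses are within $\sigma_I$ of $A_j^{-1}$. By (4.7), the right-hand side is therefore $A_j^{-1}z+z'$ with $z\in E$, $\|z\|\le K$ and $\|z'\|\le K\sigma_I$. On the other hand,
$$2\langle U,\theta x(t)-x(r)\rangle=(1+\theta)\|U\|^2-(1-\theta)\big(\|x(t)\|^2-\|x(r)\|^2\big)\ge\|U\|^2-\rho_I.$$
It follows that
$$o_I^2\le K\big(\rho_I+\|A_j^{-T}P_EU\|+2^{-l/4}\sigma_I\big).\tag{4.10}$$

If $J$ is a half of an interval $I_\nu\subset I$, then
$$\|A_j^{-T}P_EU_J\|\le\|A_{\nu-1}^{-T}P_EU_J\|+\sigma_I\|U_J\|\le\sqrt{2/w_J}\,\gamma_\nu+2^{-l(J)/4}\sigma_I.$$
Chaining between $r$ and $t$ now gives $\|A_j^{-T}P_EU\|\le K(\beta_I+\mu_I+2^{-l/4}\sigma_I)$, where
$$\beta_I=\sum_{l'=l}^{L-1}w_{l'}^{-1/2}\max_{I_\nu\subset I,\ l(I_\nu)=l'}\gamma_\nu,\qquad\mu_I=\max_{J\subset I,\ l(J)=L}o_J.$$
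Insert this in (4.10), multiply by $o_I^2\le2^{-l/2}$, and apply Young's inequality. We obtain
$$o_I^4\le K\big(\rho_I^2+\beta_I^2+\mu_I^2+2^{-3l/4}\sigma_I\big).\tag{4.11}$$

We multiply (4.11) by $w_I$ and sum over $\mathcal D$. The terms $\rho_I^2$ are covered by (4.9). By the Cauchy–Schwarz inequality,
$$w_I\beta_I^2\le K\sum_{I_\nu\subset I}2^{-(l(I_\nu)-l(I))/16}\gamma_\nu^2.$$
Each $I_\nu$ lies in at most one interval of each level, so $\sum w_I\beta_I^2\le K$. For the same reason, $\sum w_I2^{-3l(I)/4}\sigma_I\le K\sum\eta_i$. Finally, by (4.3),
$$\sum_{I\in\mathcal D}w_I\mu_I^2\le\sum_{l<L}w_l\,2^{-L/4}\Lambda\le K.$$
Proposition 4.3 now yields $V\le K(1+\sqrt V)$. Since $V$ is a finite sum, $V\le K$. $\square$

These propositions lead to the convergence theorem.

**Theorem 4.1** *Let $\mathcal H=\mathbb R^n$, $n\ge2$, assume $(U_1)$–$(U_3)$, and let $x^*\in S_D$. Algorithm 1 with the rule (4.2) either stops at a solution of $EP(f,C)$ or converges to one. In the second case, for all $k_0<k_1<\cdots$,*
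$$\sum_i\|x^{k_{i+1}}-x^{k_i}\|^4\le K,$$
*where $K$ depends only on $n$ and $\|x^0-x^*\|$.*

*Proof* The bound in Proposition 4.4 does not depend on $q$ or $L$. Letting $L\to\infty$ gives $\sum w_Io_I^4\le K$, where the sum is over all dyadic intervals in $[0,q]$.

Take a partition of $[j,j+1]\subset[0,q]$. By chaining and continuity, the increment $U$ on each part is a series of dyadic increments $U_J$ inside that part, at most two per level. Hölder's inequality gives
$$\|U\|^4\le\Big(2\sum_{l\ge0}w_l^{-1/3}\Big)^3\sum_Jw_J\|U_J\|^4.$$
Different parts use different intervals $J$. Hence
$$1=v(\Gamma_j)\le K\sum_{J\subset[j,j+1]}w_Jo_J^4.$$
Summing over $j<q$ gives $q\le K$, and thus $T\le K$.

By (4.1), $x(t)$ converges as $t\uparrow T$. The limit is a solution by Proposition 3.1. The last assertion follows from the subadditivity of $v^{1/4}$ over the at most $T+1$ arcs $\Gamma_j$. $\square$

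*Remark 4.1* The rule bounds the number of constraints, not the total storage, because its weights depend on past iterates. Its role is to show that the next lower bound is attained. We make no claim about its numerical efficiency.

## 5 Two lower bounds

Both counterexamples are variational inequalities with $C^\infty$ operators in finite dimension, so they satisfy $(U_1)$–$(U_3)$.

### 5.1 Algorithm 1 with $n-1$ half-spaces

The construction uses the fact that $n-1$ half-spaces containing $0$ and the iterate always leave room for a quarter turn around $0$.

**Theorem 5.1** *Let $n\ge2$, let $C\subset\mathbb R^n$ contain the closed ball of radius $2$ about $0$, and let $\|x^0\|=2$. For every rule of size $n-1$ there is a $C^\infty$ operator $F$ with $0\in S_D$ for which Algorithm 1 generates an infinite nonconvergent sequence.*

*Proof* **The operator.** For $j\ge0$ put
$$r_j=1+2^{-j},\qquad\delta_j=(r_j-r_{j+1})/8,\qquad\Omega_j=4/\delta_j.$$
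Let $\chi:\mathbb R\to[0,1]$ be smooth, zero outside $[2,8]$, nondecreasing on $(-\infty,7]$ and equal to $1$ on $[3,7]$. Put $\omega_j(r)=\Omega_j\chi((r_j-r)/\delta_j)$.

Let $\phi(r)=c\exp(-1/(r-1))$ for $r>1$, and $\phi(r)=0$ otherwise. Choose $c>0$ so small that
$$8(1+\Omega_j)^2\phi(r_j)\le\delta_j\quad\forall j.\tag{5.1}$$
For orthonormal pairs $e_j,v_j$, to be chosen later, define
$$J_jx=\langle x,e_j\rangle v_j-\langle x,v_j\rangle e_j,\qquad F(x)=\phi(\|x\|)\Big(x-\sum_j\omega_j(\|x\|)J_jx\Big).$$
Every derivative of the second factor grows at most polynomially in $1/(\|x\|-1)$ as $\|x\|\downarrow1$, so $F$ is $C^\infty$. Moreover $\langle F(x),x\rangle=\phi(\|x\|)\|x\|^2$. Thus $0\in S_D$, and no point of norm greater than $1$ is a solution.

**The steps are short.** Let $x=x^k$ satisfy $r_{j+1}<\|x\|\le r_j$. By (5.1),
$$\|F(x)\|\le\frac{\delta_j}{4(1+\Omega_j)},\qquad\|F(x)\|^2\le\langle F(x),x\rangle.$$
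So the norms on the segment $[x,x-F(x)]$ lie between $\|x\|-\delta_j/4$ and $\|x\|$. Consequently $y^k=x-F(x)$, and every $\omega_i$ with $i\neq j$ vanishes on this segment.

Write $z=z^k$ and $s=\langle F(z),x-z\rangle/\langle F(z),x\rangle$. Since $x\notin H_k$,
$$0<s\le\frac{\|F(z)\|\,\|x-z\|}{\langle F(z),z\r\rangle}\le(1+\Omega_j)\|x-z\|\le\frac{\delta_j}4.$$
The point $(1-s)x$ lies in $H_k$. It also lies in $C\cap M_k$, which contains $0$ and $x$. Hence $\|x^{k+1}-x^k\|\le\delta_j/2$.

The run therefore never stops, and $\|x^k\|\downarrow1$ by Proposition 3.1. Let $k_j$ be the first index with $\|x^k\|\le r_j$. Then $\|x^{k_j}\|\ge r_j-\delta_j$, and both $x^{k_j}$ and $M_{k_j}$ depend only on $J_0,\dots,J_{j-1}$. We may thus choose the pairs recursively.

**The choice of the plane.** Put $e_j=x^{k_j}/\|x^{k_j}\|$. Let $p_1,\dots,p_{n-1}$ be outer normals of the half-spaces of $M_{k_j}$, completed by zero vectors if necessary. The map $v\mapsto(\langle p_i,v\rangle)_i$ from $e_j^\perp$ to $\mathbb R^{n-1}$ either has a nontrivial kernel or is onto. In both cases there is a unit vector $v_j\perp e_j$ with $\langle p_i,v_j\rangle\le0$ for all $i$.

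Identify $\operatorname{span}\{e_j,v_j\}$ with $\mathbb C$, with $e_j=1$ and $v_j=\mathrm i$. For $x$ in the first quadrant, define the sector
$$\Sigma(x)=\{re^{\mathrm i\theta}:0\le r\le|x|,\ \arg x\le\theta\le\pi/2\}.$$
The set $M_{k_j}$ contains $[0,x^{k_j}]+\mathbb R_+v_j$, and hence contains $\Sigma(x^{k_j})$.

**The rule cannot prevent the turn.** Suppose that $x=x^k$ lies in this plane, with
$$0\le\arg x\le\pi/4,\qquad r_j-6\delta_j\le|x|\le r_j,\qquad\Sigma(x)\subset M_k.$$
Put $\omega=\omega_j(|x|)$, $\omega'=\omega_j(|z^k|)$ and $\tau=\alpha_k\phi(|x|)$. Then $\omega'\ge\omega$. Since $F(z^k)$ is the normal of $H_k$,
$$x^+:=P_{H_k}x=x(1-\mu\zeta),\qquad\zeta=(1-\mathrm i\omega')(1-\tau+\mathrm i\tau\omega),$$
for some $\mu>0$. By (5.1), $\operatorname{Re}\zeta\le2$ and $-\operatorname{Im}\zeta\ge\omega'/2$. Also, $|\mu\zeta|\le\delta_j/4$ because $z^k\in H_k$, and $|x^+|\le|x|$ because $0\in H_k$. So $\vartheta=\arg(1-\mu\zeta)$ lies in $[0,\pi/4]$, and
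$$\vartheta\ge\sin\vartheta\ge\frac{\mu\omega'}2\ge\frac{\omega'}8\big(|x|-|x^+|\big).\tag{5.2}$$
The last inequality uses $|x|-|x^+|\le|x|\,\mu\operatorname{Re}\zeta\le4\mu$. In particular $x^+\in\Sigma(x)\subset C\cap M_k$, and therefore $x^{k+1}=x^+$.

Now $H_k=\{y:\langle x^+-x,y-x^+\rangle\ge0\}$. Write $x^+-x=(-a+\mathrm ib)x^+$. Then $a\ge0$ because $0\in H_k$, and $b\ge0$ because $\vartheta\ge0$. For $y=e^{\mathrm i\theta}x^+$ with $0\le\theta\le\pi/2$,
$$\langle x^+-x,y-x^+\rangle=|x^+|^2\big(a(1-\cos\theta)+b\sin\theta\big)\ge0.$$
Thus $\Sigma(x^+)\subset\Sigma(x)\cap H_k\subset C_k\subset M_{k+1}$.

This argument can be repeated from $k=k_j$ until $\arg x^k>\pi/4$ or $|x^k|<r_j-6\delta_j$. In the second case, the steps starting at norms in $[r_j-6\delta_j,r_j-3\delta_j]$ have $\omega'=\Omega_j$, and together they reduce the norm by at least $2\delta_j$. By (5.2), they add at least $1>\pi/4$ to the argument.

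In either case some iterate after $x^{k_j}$ has argument in $(\pi/4,\pi/2]$, so its distance from $x^{k_j}$ exceeds $1/\sqrt2$. As this holds for every $j$, the sequence does not converge. $\square$

### 5.2 Algorithm 2 with finitely many half-spaces

For $p\in\mathbb R^2\setminus\{0\}$ put $Z(p)=\{y:\langle y-p,p\rangle\ge0\}$.

Given $m\ge0$ and an open disc $O\not\ni0$, consider the following game $\mathcal G(m,O)$, which starts with $L_0=\mathbb R^2$. In round $j\ge1$:

- The first player picks $p_j\in O\cap L_{j-1}$, of larger norm than her earlier points.
- The second player answers with an intersection $L_j$ of at most $m$ closed half-planes such that $L_j\supset O\cap L_{j-1}\cap Z(p_j)$.

**Proposition 5.1** *The first player has a strategy that always provides a legal move and makes $\{p_j\}$ nonconvergent.*

*Proof* In complex notation, let $c$ be the center of $O$ and put
$$q_t=c\,e^{\mathrm i\eta\sin\log t}\prod_{s=1}^{t-1}\frac1{\cos(2\eta/s)},\qquad t=1,2,\dots$$
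For small $\eta>0$, this sequence lies in $O$ and does not converge. Consecutive arguments differ by at most $\eta/t$, so $q_{t+1}\in\operatorname{int}Z(q_t)$. Playing these points settles the case $m=0$.

We proceed by induction on $m$ and play in stages. Stage $t$ starts when $q_t$ is interior to the current set $L$. Choose a closed disc $B\subset O\cap L$ of positive radius centered at $q_t$. Let $O_\delta$ be the open disc of radius $\delta$ about $q_t$, and put
$$R_\delta=B\cap\bigcap_{p\in O_\delta}Z(p).$$
We claim that, for all small $\delta$,

$(*)$ every closed half-plane containing $R_\delta$ either contains $O_\delta$ or has $q_{t+1}$ in its interior.

Otherwise, take counterexamples $\{y:\langle a_i,y\rangle\ge b_i\}$ with $\delta_i\to0$ and unit normals $a_i\to a$. They do not contain $O_{\delta_i}$, so $\liminf b_i\ge\langle a,q_t\rangle$. Each $y\in B\cap\operatorname{int}Z(q_t)$ eventually lies in $R_{\delta_i}$, so $\langle a,y\rangle\ge\limsup b_i$. These facts force $a=q_t/\|q_t\|$ and $b_i\to\langle a,q_t\rangle$. The inequalities $\langle a_i,q_{t+1}\rangle\le b_i$ then contradict $q_{t+1}\in\operatorname{int}Z(q_t)$. This proves the claim.

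Choose $\delta$ so that $(*)$ holds, $O_\delta\subset B$, and $2\delta$ is smaller than the gaps between $\|q_t\|$ and the neighboring norms. Follow the strategy for $\mathcal G(m-1,O_\delta)$ until an answer has $q_{t+1}$ in its interior.

This is possible for the following reason. Every answer in this stage contains $R_\delta$. If it does not end the stage, then by $(*)$ one of its half-planes contains $O_\delta$. Deleting that half-plane leaves the trace on $O_\delta$ unchanged and gives a legal answer in $\mathcal G(m-1,O_\delta)$.

If some stage never ends, the induction hypothesis gives nonconvergence. Otherwise every stage is played. The norms increase from one stage to the next by the choice of $\delta$, and the radii $\delta$ tend to $0$. The points played then follow $\{q_t\}$ and do not converge. $\square$

We now realize this strategy with a smooth operator.

**Theorem 5.2** *Let $C\subset\mathbb R^2$ contain the closed disc of radius $2$ about $0$, and let $x^0=0$. For every finite $m$ and every rule of size $m$ there is a $C^\infty$ Lipschitz operator $F$ with $S_D\ne\emptyset$ for which Algorithm 2 generates an infinite nonconvergent sequence.*

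*Proof* Let $x^*=(2,0)$, and let $O$ be the open disc with diameter $[0,x^*]$. For $p\in O$ we have $x^*\in Z(p)$ and $\langle p,x^*\rangle>0$. We use the strategy for $\mathcal G(m+2,O)$, with answers supplied by the algorithm. Put
$$r_0=0,\qquad r_j=\|p_j\|,\qquad\eta_j=(r_j-r_{j-1})/4.$$

Starting with $F_0=0$ and $k_0=0$, we construct operators $F_j=F_{j-1}-\psi_jp_j$, indices $k_j>k_{j-1}$ and radii $s_j\in(r_{j-1},r_j)$. The run on $F_j$ will satisfy:

- (a) the segments $[x^k,y^k]$ with $k<k_j$ lie in $\{\|x\|<s_j\}$;
- (b) $\|x^{k_j}\|\le r_j$ and $\|x^{k_j}-p_j\|\le\eta_j$;
- (c) $L_j=M_{k_j}\cap D_{k_j}\cap Z(p_j)$ is a legal answer in round $j$.

**The new term.** Let $p_j$ be the move prescribed by the strategy. Choose a smooth function $\psi_j\ge0$ that is positive exactly on $\{\|x\|<r_1\}$ if $j=1$, and exactly on $\{s_{j-1}<\|x\|<r_j\}$ if $j\ge2$. Scale it so that the derivatives of $\psi_jp_j$ of orders $0,\dots,j$ have norm at most $2^{-j-1}$. For $j\ge2$, require also $\|\psi_jp_j\|\le\eta_{j-1}$.

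Then $F_j$ is $\frac12$-Lipschitz. Taking the inner product with $x^*$ shows that it vanishes exactly on $\{\|x\|\ge r_j\}$. Furthermore,
$$\psi_i(z)\langle p_i,y-z\rangle\ge0\quad\text{for all }z\in\mathbb R^2,\ y\in Z(p_i),\ i\le j,\tag{5.3}$$
because $\psi_i(z)>0$ implies $\|z\|<r_i$. In particular, $x^*$ is a dual solution for $F_j$. By (a), the first $k_{j-1}$ iterations on $F_j$ and on $F_{j-1}$ coincide.

**An invariant set.** Let $R=O\cap L_{j-1}\cap Z(p_j)$, which contains $p_j$. We claim that the run on $F_j$ satisfies $R\subset M_k\cap D_k$ for $k\ge k_{j-1}$. This is clear for $k=k_{j-1}$. Suppose that it holds at $k$ and that the algorithm does not stop there.

Then $\|x^k\|<r_j$ and $\|F_j(x^k)\|\le\frac12(r_j-\|x^k\|)$. Thus $y^k=x^k-F_j(x^k)$, and $[x^k,y^k]$ lies in $\{\|x\|<r_j\}$.

If $j\ge2$, then $\|x^k\|\ge r_{j-1}-\eta_{j-1}$ by (b) and Proposition 3.1. This gives $\|F_j(x^k)\|\le2\eta_{j-1}$, and hence
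$$\|z^k\|\ge r_{j-1}-3\eta_{j-1}>r_{j-2}.$$
So only $\psi_{j-1}$ and $\psi_j$ can be nonzero at $z^k$. Since $R\subset Z(p_{j-1})\cap Z(p_j)$, (5.3) gives $R\subset H_k$. For $j=1$, this inclusion is immediate from (5.3).

Therefore $R\subset C_k\cap D_k\subset M_{k+1}\cap D_{k+1}$, which proves the claim.

**The end of the round.** By (3.1) with $p=p_j$,
$$\|x^k-p_j\|^2\le r_j^2-\|x^k\|^2\qquad(k\ge k_{j-1}).$$
Points of norm less than $r_j$ are interior to $C$ and are not zeros of $F_j$, so they are not solutions. By Proposition 3.1, the run stops at $p_j$ or converges to $p_j$. It does not stop at $k_{j-1}$, since $\|x^{k_{j-1}}\|\le r_{j-1}$.

We can thus choose $k_j>k_{j-1}$ satisfying (b), and then $s_j$ satisfying (a). Property (c) follows from the claim.

Finally, $F=\lim F_j$ is $C^\infty$ and $\frac12$-Lipschitz, and $x^*\in S_D$ by (5.3). By (a), its first $k_j$ iterations are those of $F_j$. Since $\eta_j\to0$ and $\{p_j\}$ does not converge, neither does $\{x^k\}$. $\square$

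Combining Theorems 4.1, 5.1 and 5.2 gives the complete answer.

**Theorem 5.3** *Let $\dim\mathcal H\ge2$ and let $m\ge0$ be an integer. Consider problems that satisfy $(U_1)$–$(U_3)$ and $S_D\neq\emptyset$, and deterministic rules as in Definition 3.1.*

1. *Algorithm 1 admits a convergent rule of size $m$ if and only if $m\ge\dim\mathcal H$.*
2. *Algorithm 2 admits no convergent rule of size $m$.*

*Proof* It remains to transfer the counterexamples to larger spaces. Take $C=\mathcal H$ and a finite-dimensional subspace $E$ containing $x^0$. For a continuous operator $F:E\to E$, the function
$$f(x,y)=\langle F(P_Ex),y-x\rangle$$
satisfies $(U_1)$–$(U_3)$. Dual solutions for $F$ on $E$ remain dual solutions for $f$.

A half-space that contains a nonempty set invariant under translations by $E^\perp$ is itself invariant. By induction, all the sets in the algorithms are invariant in this sense, and all iterates lie in $E$. Hence a rule on $\mathcal H$ induces a rule of the same size on $E$.

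For Algorithm 1 with $m<\dim\mathcal H$, apply Theorem 5.1 with $\dim E=\max\{2,m+1\}$. For Algorithm 2, apply Theorem 5.2 with $\dim E=2$. Weak and strong convergence coincide in $E$, so the iterates do not converge weakly. $\square$

*Remark 5.1* The obstruction comes from the lack of pseudo-monotonicity. Under that assumption, size $0$ suffices for both algorithms [14, Theorem 5.2]. In our examples every limit point is still a solution; what fails is convergence of the whole sequence.

## 6 Conclusion

We have determined how far the constraints of the methods in [14] can be aggregated by deterministic rules without losing convergence of the iterates. In $\mathbb R^n$, $n\ge2$, Algorithm 1 needs exactly $n$ inherited half-spaces besides the new cut. A subproblem limited to two linear constraints is therefore insufficient already in the plane. For Algorithm 2, no fixed number suffices in any dimension of at least two.

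Our counterexamples depend on the rule, and the proofs do not cover randomized rules. It also remains open whether the threshold $n$ can be attained by a rule with bounded auxiliary storage.
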